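# Approximating Bayes-Optimal Regret via Imagined Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner with exchangeable predictions holds a prior that can be probed by sampling imagined rewards. Recent methods spend these samples on imitating Thompson sampling (TS). Yet TS can have linear regret where the Bayes-optimal regret $\mathcal R^\star$ is polylogarithmic. We ask how close $Q$ imagined rewards can bring a learner to $\mathcal R^\star$ itself, when the predictor is exactly Bayesian and computation between calls is unrestricted.

For every prior over bandits with finitely many arms and a finite outcome set $\mathcal Y$, and every $Q$ above a fixed polynomial, we achieve regret $\widetilde O\big(|\mathcal Y|(1+\mathcal I/\log Q)\big)(\mathcal R^\star+1)$. Here $\mathcal I$ is the information capacity of the model class, which is at most the logarithm of its size. The arms may be arbitrarily dependent, and there is no additive $\sqrt T$ term. For Bernoulli rewards we show that no algorithm drawing $Q$ samples from the predictor can improve the factor $\mathcal I/\log Q$ in the worst case, apart from logarithms of the horizon. For a class of contextual bandits we obtain the square of this factor.

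## 1 Introduction

A sequence model can guide exploration without revealing a parameter posterior: the learner generates hypothetical outcomes and acts on them. Valdettaro et al. (2027) analyse this idea under a finite budget. Their algorithms IRTS-A and IRTS-C imagine $\tau$ rewards for each of $K$ arms, and play the arm with the best empirical or conditional mean. For IRTS-C they bound the Bayesian regret over $T$ rounds by

$$T\sqrt{\frac{\log K}{2\tau}}+\sqrt{\frac{KT}{2}\,I(\theta^\star;\mathcal H_{T+1})}.$$

A larger budget brings both algorithms closer to TS. But TS uses only part of what a rich prior knows. If the prior says that a poor arm reveals which arm is best, TS still never plays the poor arm. The policy that uses the whole prior is the Bayes-optimal one, which leads to our question:

*How close to the Bayes-optimal regret can a learner get with a given number of imagined rewards?*

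The answer is governed by the information to be learned, divided by the logarithm of the budget. A plan that is optimal for $N$ imagined environments remains good in the real one until about $\log N$ nats have been learned. That moment depends on the unknown environment. We show that it can be detected by replaying the arms the plan has already chosen, at a small multiplicative cost in regret.

We prove three results.

1. **An upper bound for every prior** (Theorem 3.3). With finite outcomes and a budget $Q$ that is at least polynomial, regret is within a factor $\widetilde O(|\mathcal Y|(1+\mathcal I/\log Q))$ of $\mathcal R^\star+1$.
2. **A nearly matching lower bound** (Theorem 3.4). It holds for Bernoulli rewards and every algorithm that samples from the predictor, whatever prompts it uses.
3. **A contextual bound** (Theorem 3.5). For finite model classes, finite context sets and Bernoulli means in $[1/4,3/4]$, the factor is at most squared.

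These results count calls to the model. Our planning step may take exponential time.

## 2 Background

**Bayesian bandits.** There are $K\ge2$ arms, a horizon $T\ge2$, a finite outcome set with $|\mathcal Y|\ge2$, and a known reward map $R:\mathcal Y\to[0,1]$. An environment $\theta\in\Theta$ assigns arm $a$ an outcome law $p_{\theta,a}$, with mean reward $\mu_a(\theta)$ and gap $\Delta_a(\theta)=\max_{a'}\mu_{a'}(\theta)-\mu_a(\theta)$. Pulls are independent given $\theta$. The true environment is $\theta^\star\sim\pi$, and

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t}(\theta^\star).$$

Let $r^\varphi(\theta)$ be the expected $T$-round regret of a policy $\varphi$ in environment $\theta$. The Bayes-optimal regret is

$$\mathcal R^\star(T;\nu)=\min_\varphi\int r^\varphi\,d\nu,\qquad \mathcal R^\star(T)=\mathcal R^\star(T;\pi).$$

A deterministic policy attains the minimum.

**Information capacity.** Let $\mathcal H_{T+1}$ be the full history. Define $\mathcal I$ as the supremum of $I(\theta^\star;\mathcal H_{T+1})$ over policies and distributions on $\Theta$. Then $\mathcal I\le\log|\Theta|$.

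More generally, suppose $\Theta$ splits into $M$ cells on which each $p_{\theta,a}(y)$ varies by at most $1/(T|\mathcal Y|)$. Every law in a cell has KL divergence at most $1/T$ from the cell's normalised upper envelope, so $\mathcal I\le\log M+1$. A Lipschitz family with $d$ bounded parameters therefore has $\mathcal I=\widetilde O(d)$, regardless of $K$.

**Implicit Bayesian models.** The learner is given neither $\pi$ nor $\Theta$. A *call* specifies an arm $a$ and a prompt $D$, which is any finite list of arm–outcome pairs. It returns one imagined outcome from

$$p_a(\cdot\mid D)=\int p_{\theta,a}\,\pi(d\theta\mid D).$$

By the chain rule, generating a block autoregressively from $D$ is equivalent to drawing $\theta\sim\pi(\cdot\mid D)$ and then drawing independent outcomes from $\theta$ (Valdettaro et al., 2027, Proposition 2.1). Take one such block with $\tau$ outcomes per arm. We call the environment formed by its empirical outcome laws an *imagined world*.

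**Notation.** The letter $C$ denotes absolute constants, and $\log_+x=\max(0,\log x)$. Put $\ell=\lceil\log(2T|\mathcal Y|)\rceil$. The Hellinger distance $d$ is defined by $d(p,q)^2=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. It satisfies $2d(p,q)^2\le\mathrm{KL}(p\|q)$.

## 3 Algorithms and Theoretical Results

Imagined Reward Planning (IRP) works in phases. Each phase follows a policy that is Bayes-optimal for a fresh set of imagined worlds. Every *planned pull* is followed by an *audit*, which replays the same arm and returns a penalty. The phase ends when its penalties exceed a threshold.

Given a total budget $Q$, set

$$b=\tfrac14\log Q,\quad \Lambda=Te^b,\quad N=\lceil T^3\Lambda^2\log(K|\mathcal Y|)\rceil,\quad \tau=T^4(|\mathcal Y|+\lceil\log K\rceil).$$

> **Algorithm 1: IRP.** Repeat the following phase, halting after $T$ real pulls in total.
>
> 1. Let $D$ be the entire real history. From prompt $D$, draw $N$ independent imagined worlds.
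> 2. Let $\varphi$ be a deterministic $T$-round policy that is Bayes-optimal for the uniform prior on these worlds. Define it arbitrarily on histories they rule out. Set $h=\varnothing$ and $S=0$.
> 3. While $S\le b$:
>    - Set $a=\varphi(h)$. Make $T|\mathcal Y|$ independent calls to $p_a(\cdot\mid D,h)$. Add one to each outcome count and normalise, obtaining $\hat q$.
>    - Play $a$, observe $y$, and append $(a,y)$ to $h$.
>    - Add $\mathrm{Audit}(a,y,\hat q)$ to $S$.

> **Algorithm 2: $\mathrm{Audit}(a,y,q)$.**
>
> 1. Replay $a$ until $y$ has occurred $\ell$ more times. If this takes $W$ pulls, set $s_1=\log_+\frac{\ell}{16\,q(y)W}$.
> 2. Draw $U$ uniformly from $[0,1]$ and set $u=\max(U,1/T)$. Replay $a$ another $\lceil800|\mathcal Y|\ell/u\rceil$ times, and let $\bar p$ be the empirical law of these outcomes. Set $s_2=4\cdot\mathbf 1\{d(\bar p,q)\ge\sqrt u/20\}$.
> 3. Return $s=s_1+s_2$.

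Audit pulls count towards both the horizon and the regret. Their outcomes enter $D$ in the next phase, but they do not enter $h$.

### 3.1 Theoretical results on Bayesian regret

We first say when a plan made in imagination can be trusted, and then what the audit measures. All proofs are in the appendices.

**Lemma 3.1 (Transfer of an imagined plan).** *Let $\theta^1,\dots,\theta^N$ be i.i.d. from $\nu$. Let $\hat\theta^i$ be random environments satisfying*

$$\mathbb E\max_a\mathrm{TV}(p_{\hat\theta^i,a},p_{\theta^i,a})\le T^{-2}.$$

*Let $\varphi$ be a deterministic Bayes-optimal policy for the uniform prior on the $\hat\theta^i$. Run it in an independent $\theta^\star\sim\nu$, producing histories $h_t=(a_k,y_k)_{k\le t}$. For any fixed positive probability vectors $q_{h,a}$, put*

$$L_t=\prod_{k\le t}\frac{p_{\theta^\star,a_k}(y_k)}{q_{h_{k-1},a_k}(y_k)}.$$

*If $N\ge T^3\Lambda^2\log(K|\mathcal Y|)$, then*

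$$\mathbb E\sum_{t=1}^T\Delta_{a_t}(\theta^\star)\mathbf 1\{L_{t-1}\le\Lambda\}\le\mathcal R^\star(T;\nu)+5.$$

The learner cannot compute $L_t$, because it depends on $\theta^\star$. The next lemma shows that penalties control it in every environment, including those the posterior considers unlikely.

**Lemma 3.2 (Audit).** *Let arm $a$ have outcome law $p$, let $q$ be a positive probability vector, and let $y\sim p$. Then $s=\mathrm{Audit}(a,y,q)$ is nonnegative, and:*

*(a) the expected number of pulls is at most $C|\mathcal Y|\ell^2$;*

*(b) $\mathbb E\big[\frac{p(y)}{q(y)}e^{-s}\big]\le1+32/T$;*

*(c) $\mathbb E s\le C\,\mathrm{KL}(p\|q)+5/T$.*

**Theorem 3.3 (Bayesian regret of IRP).** *Let $Q\ge(KT|\mathcal Y|)^{20}$. For every prior, IRP makes at most $Q$ calls and satisfies*

$$\mathcal R(T)\le C\,|\mathcal Y|\log^3(T|\mathcal Y|)\left(1+\frac{\mathcal I}{\log Q}\right)\big(\mathcal R^\star(T)+1\big).$$

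The algorithm needs neither $\mathcal I$ nor $\mathcal R^\star(T)$ as input.

**Theorem 3.4 (Lower bound for every use of the budget).** *There is an absolute constant $C$ with the following property. Let $Q\ge T$, $H\ge C\log Q$, $\gamma\ge64$ and $H\gamma\le T$. For every algorithm making at most $Q$ calls, there is a prior on at most $e^H$ Bernoulli environments, with at most $9T$ arms and means in $[1/4,3/4]$, such that*

$$\mathcal R^\star(T)+1\le C\gamma\log Q\,\log T,\qquad \mathcal R(T)\ge H\gamma/C.$$

**Theorem 3.5 (Contextual bandits).** *Suppose contexts are i.i.d. from a known law on a finite set $\mathcal X$, independently of $\theta^\star$. Suppose rewards are Bernoulli with means in $[1/4,3/4]$, and $|\Theta|\le e^H$ for a known $H$. If $Q\ge(KT|\mathcal X|)^{20}$, a variant of IRP makes at most $Q$ calls and satisfies, for every prior,*

$$\mathcal R(T)\le C\log T\left(1+\frac H{\log Q}\right)^2\big(\mathcal R^\star(T)+1\big).$$

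Three consequences are worth noting.

- **The best factor is determined up to logarithms.** Consider Bernoulli priors with $K\le9T$ and $\mathcal I\le H$. Suppose $Q\ge(18T^2)^{20}$ and $C\log Q\le H\le T/64$. The best worst-case value of $\mathcal R(T)/(\mathcal R^\star(T)+1)$ is then $H/\log Q$, up to powers of $\log T$.
- **The loss is multiplicative.** The parameter $\gamma$ in Theorem 3.4 is free, so the factor cannot be traded for an additive term depending only on $H$.
- **The gain over TS can be exponential.** Consider a noisy version of the revealing-action example of Russo & Van Roy (2018). Take $2^m\in[2T,4T)$ arms of mean $1/2$, and raise a uniformly chosen one to $3/4$. Add $m$ arms whose means, $1/4$ or $3/8$, spell its index. TS never plays the added arms, and neither does IRTS-C for any $\tau$. Both miss the best arm with probability at least $1/2$, so their regret is at least $T/8$. Here $\mathcal R^\star(T)=O(\log^2T)$, and IRP has regret $O(\log^5T)$ with a polynomial budget.

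## 4 Related work

**Exploration through generated outcomes.** Wen et al. (2021) bound the regret of approximate TS built from finitely many joint predictions. Cai et al. (2024) implement posterior sampling by generating missing outcomes. Tan et al. (2026) replace long rollouts with a predictive central limit approximation. Our access model comes from this line and from Valdettaro et al. (2027). All of these works approximate TS.

**Approximating Bayes-optimal policies.** Sparse sampling is near-optimal for general priors, but its number of calls is exponential in the horizon (Kearns et al., 2002; Wang et al., 2005). Estimating the prior from sampled tasks gives bounds exponential in its dimension (Rimon et al., 2022). Kolter & Ng (2009) obtain additive guarantees for independent Dirichlet priors. Information-directed sampling exploits revealing actions, with guarantees expressed through information ratios (Russo & Van Roy, 2018). The decision-estimation coefficient bounds the minimax regret of a class from both sides (Foster et al., 2023). We know of no earlier result that determines the multiplicative loss against each prior's own optimum as a function of the sampling budget.

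**Sources of the techniques.** Planning on sampled models or scenarios appears in BOSS (Asmuth et al., 2009) and DESPOT (Somani et al., 2013). Lemma 3.1 follows the principle that importance sampling needs a sample size exponential in the divergence (Chatterjee & Diaconis, 2018). Paying the optimal cost once per bit learned goes back to noiseless query learning (Hegedűs, 1995). The audit combines inverse sampling (Haldane, 1945) with a randomised form of Levin's work-investment strategy (see Goldreich, 2017). The lower bound uses a lazily evaluated exponential race, as in Maddison et al. (2014).

## 5 Discussion

**Limitations.** The predictor must be exactly Bayesian for the true prior. The planning step is a dynamic program that may take exponential time. The polynomial budget and the constants are large, and we report no experiments. When TS is already nearly optimal and $\mathcal I$ is large, existing TS bounds can be better than Theorem 3.3. The lower bound covers probabilities estimated from samples, but not an oracle that returns exact real-valued probabilities.

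**Summary and future work.** For Bernoulli bandits in the stated range, $Q$ imagined rewards suffice to approximate Bayes-optimal regret within about $\mathcal I/\log Q$, and no better factor is possible in general. It remains open whether the square in the contextual bound is necessary, and whether the factor $|\mathcal Y|$ can be removed.

## A Proofs for Bayesian Regret

We use a standard consequence of Hoeffding's lemma. Let $G$ be a finite family of functions into $[0,B]$, and let $Z_1,\dots,Z_n$ be i.i.d. Then

$$\mathbb E\max_{g\in G}\Big(\mathbb Eg(Z_1)-\frac1n\sum_ig(Z_i)\Big)\le B\sqrt{\frac{\log|G|}{2n}}.\tag{1}$$

### A.1 Proof of Lemma 3.1

**Step 1: a representation shared by all policies.** For a history $h$, let $L_h(\theta)$ be its likelihood ratio under $\theta$ against the reference $q$. Define

$$g_{h,a}(\theta)=\Delta_a(\theta)L_h(\theta)\mathbf 1\{L_h(\theta)\le\Lambda\}\in[0,\Lambda].$$

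For a deterministic policy $\psi$, let $w^\psi(h)$ be the probability of reaching $h$ when outcomes are drawn from $q$. The truncated regret of $\psi$ in $\theta$ is

$$G^\psi(\theta)=\sum_{|h|<T}w^\psi(h)\,g_{h,\psi(h)}(\theta),\qquad\text{where }\sum_{|h|<T}w^\psi(h)=T.$$

Also $G^\psi\le r^\psi$. Since $\theta^\star$ is independent of $\varphi$, the quantity to be bounded is $\mathbb E\int G^\varphi d\nu$.

**Step 2: uniform convergence.** There are at most $(K|\mathcal Y|)^T$ pairs $(h,a)$ with $|h|<T$. Step 1 and (1) give

$$\mathbb E\max_\psi\Big(\int G^\psi d\nu-\frac1N\sum_iG^\psi(\theta^i)\Big)\le T\Lambda\sqrt{\frac{T\log(K|\mathcal Y|)}{2N}}\le1.$$

Hence $\mathbb E\int G^\varphi d\nu\le1+\mathbb E\frac1N\sum_ir^\varphi(\theta^i)$.

**Step 3: comparison with the optimal policy.** Let $\epsilon_i=\max_a\mathrm{TV}(p_{\hat\theta^i,a},p_{\theta^i,a})$. Between $\theta^i$ and $\hat\theta^i$, gaps differ by at most $2\epsilon_i$. Trajectory laws differ by at most $T\epsilon_i$ in total variation. So for every policy $\psi$,

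$$|r^\psi(\theta^i)-r^\psi(\hat\theta^i)|\le2T\epsilon_i+T^2\epsilon_i\le2T^2\epsilon_i.$$

Let $\varphi_\nu$ be Bayes-optimal for $\nu$. The optimality of $\varphi$ on the imagined worlds gives

$$\frac1N\sum_ir^\varphi(\theta^i)\le\frac1N\sum_ir^{\varphi_\nu}(\theta^i)+\frac{4T^2}N\sum_i\epsilon_i.$$

The right side has expectation at most $\mathcal R^\star(T;\nu)+4$. □

### A.2 Proof of Lemma 3.2

Write $d=d(p,q)$ and $x_y=p(y)/q(y)$.

**Step 1: cost.** We have $\mathbb E[W\mid y]=\ell/p(y)$, so $\mathbb EW\le|\mathcal Y|\ell$. Also $\mathbb E[1/u]=1+\log T$. This proves (a).

**Step 2: the probability of an alarm.** Condition on $u$, and let $n=\lceil800|\mathcal Y|\ell/u\rceil$. Chernoff's bound and the inequality $\mathrm{kl}(v,w)\ge(\sqrt v-\sqrt w)^2$ give, for each symbol $z$,

$$\mathbb P\Big(\big(\sqrt{\bar p(z)}-\sqrt{p(z)}\big)^2>\ell/n\Big)\le2e^{-\ell}\le\frac1{T|\mathcal Y|}.$$

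So $d(\bar p,p)\le\sqrt u/40$ with probability at least $1-1/T$. On that event, the triangle inequality gives two implications:

- if $u\le100d^2$, then $s_2=4$;
- if $s_2=4$, then $u\le1600d^2$.

Therefore

$$\min(1,100d^2)-\frac2T\le\mathbb P(s_2=4)\le1600d^2+\frac1T.\tag{2}$$

**Step 3: controlling the likelihood ratio.** Since $e^{-s_1}=\min(1,16q(y)W/\ell)$,

$$\mathbb E[x_ye^{-s_1}\mid y]\le\min(x_y,16).$$

For all $x\ge0$,

$$x\min(x,16)\le2x-1+25(\sqrt x-1)^2.$$

For $x\le16$ this follows from $(\sqrt x+1)^2\le25$. For $x\ge16$, the right side minus the left equals $(\sqrt x-4)(11\sqrt x-6)\ge0$. Summing against $q$ yields

$$\mathbb E[x_ye^{-s_1}]\le\min(16,1+50d^2).$$

The variable $s_2$ is independent of $(y,s_1)$. By (2):

- if $100d^2\le1$, then $\mathbb Ee^{-s_2}\le1-50d^2+2/T$;
- otherwise, $\mathbb Ee^{-s_2}\le e^{-4}+2/T$.

In both cases the product of the two expectations is at most $1+32/T$. This proves (b).

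**Step 4: the expected penalty.** We have

$$s_1\le\log_+\frac{x_y}2+\log_+\frac{\ell}{8p(y)W}.$$

A union bound over sets of $\ell$ successful pulls gives $\mathbb P(W\le w\mid y)\le(ewp(y)/\ell)^\ell$. So the second term exceeds $z>0$ with probability at most $(e/8)^\ell e^{-\ell z}$. Its expectation is at most $e^{-\ell}\le1/T$.

For the first term, use $x\log_+(x/2)\le2(x\log x-x+1)$. This is immediate for $x\le2$, and follows by comparing derivatives for $x\ge2$. Summing against $q$ gives $\mathbb Es_1\le2\,\mathrm{KL}(p\|q)+1/T$.

Finally, (2) gives $\mathbb Es_2\le3200\,\mathrm{KL}(p\|q)+4/T$. This proves (c). □

### A.3 Proof of Theorem 3.3

Let $\mathcal F_j$ contain everything the algorithm has seen before phase $j$. If that phase never starts, let $\mathcal F_j$ contain the whole run. Let $\nu_j$ be the law of $\theta^\star$ given $\mathcal F_j$. Imagined outcomes depend on $\theta^\star$ only through the real history, so $\nu_j$ is the posterior given that history.

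**Step 1: budget and accuracy.** There are at most $T$ phases and at most $T$ planned pulls. The number of calls is at most

$$TNK\tau+T^2|\mathcal Y|\le(KT|\mathcal Y|)^{10}e^{2b}\le Q.$$

Given $\mathcal F_j$, the worlds of phase $j$ are empirical versions of i.i.d. draws from $\nu_j$, independent of $\theta^\star$. Apply (1) over all arms and subsets of $\mathcal Y$. Each world has expected maximal total variation error at most $\sqrt{\log(K2^{|\mathcal Y|})/(2\tau)}\le T^{-2}$, as Lemma 3.1 requires.

**Step 2: regret of one phase.** Condition on $\mathcal F_j$, and suppose phase $j$ starts. A phase visits each pair $(h,a)$ at most once. We may therefore draw all estimates $\hat q_{h,a}$ in advance, independently of $\theta^\star$ and the worlds. For prompts of probability zero, use the uniform law. This table is the reference in Lemma 3.1.

Extend the phase to $T$ planned pulls with complete audits, ignoring both the threshold and the horizon. Let $S_t$ be the sum of its first $t$ penalties. The actual phase is an initial segment of this extension, and it reaches step $t$ only if $S_{t-1}\le b$.

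An audit replays the planned arm, and gaps are nonnegative. Lemma 3.2(a), applied conditionally on $\theta^\star$ and the past, bounds the expected regret of the phase by

$$C|\mathcal Y|\ell^2\;\mathbb E\sum_{t=1}^T\Delta_{a_t}(\theta^\star)\mathbf 1\{S_{t-1}\le b\}.$$

Iterating Lemma 3.2(b) gives $\mathbb E[L_te^{-S_t}]\le e^{32}$. By Markov's inequality,

$$\mathbb P(L_{t-1}>\Lambda,\ S_{t-1}\le b)\le e^{32}e^b/\Lambda=e^{32}/T.$$

Together with Lemma 3.1, this bounds the conditional expected regret of the phase by $C|\mathcal Y|\ell^2(\mathcal R^\star(T;\nu_j)+1)$.

If $\varphi_\pi$ is Bayes-optimal for $\pi$, the tower property gives

$$\mathbb E\,\mathcal R^\star(T;\nu_j)\le\mathbb E\int r^{\varphi_\pi}d\nu_j=\mathcal R^\star(T).\tag{3}$$

So each phase has expected regret at most $C|\mathcal Y|\ell^2(\mathcal R^\star(T)+1)$.

**Step 3: charging penalties to information.** Return to the actual run. At a planned pull, write $q=p_a(\cdot\mid D,h)$ for the exact predictive law. Define

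$$\Pi_j(\theta)=\prod_{\text{planned pulls of phase }j}\frac{p_{\theta,a}(y)}{q(y)}.$$

This function is $\mathcal F_{j+1}$-measurable, and Bayes' rule gives $\int\Pi_j\,d\nu_j=1$. Gibbs' inequality therefore gives

$$\mathbb E[\log\Pi_j(\theta^\star)\mid\mathcal F_{j+1}]\le\mathrm{KL}(\nu_{j+1}\|\nu_j).$$

A pull is designated as planned before its outcome is seen. Given $\theta^\star$ and the past, its log-likelihood ratio thus has mean $\mathrm{KL}(p_{\theta^\star,a}\|q)$. Write $\sum^{(i)}$ for a sum over the planned pulls of phases $i,i+1,\dots$. Then

$$\mathbb E\Big[{\sum}^{(i)}\mathrm{KL}(p_{\theta^\star,a}\|q)\,\Big|\,\mathcal F_i\Big]\le\sum_{j\ge i}\mathbb E\big[\mathrm{KL}(\nu_{j+1}\|\nu_j)\mid\mathcal F_i\big]\le\mathcal I.\tag{4}$$

For the last inequality, the chain rule identifies the middle sum with the mutual information between $\theta^\star\sim\nu_i$ and the remaining real history. That history has at most $T$ rounds.

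Next we replace $q$ by $\hat q$. If $Z\sim\mathrm{Bin}(n,v)$, then $\mathbb E[1/(Z+1)]\le1/((n+1)v)$. With $n=T|\mathcal Y|$, this gives $\mathbb E[q(y)/\hat q(y)]\le1+1/T$. By Jensen's inequality, for every fixed $p$,

$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le\mathrm{KL}(p\|q)+1/T.$$

If the horizon interrupts the last audit, complete it fictitiously. Lemma 3.2(c) and (4) now yield

$$\mathbb E\Big[{\sum}^{(i)}s\,\Big|\,\mathcal F_i\Big]\le C_0(\mathcal I+1)\tag{5}$$

for an absolute constant $C_0$.

**Step 4: counting phases.** Let $k=\lceil2C_0(\mathcal I+1)/b\rceil$. If phase $i+k$ starts, the preceding $k$ phases have total penalty above $kb$. By (5) and Markov's inequality, this has probability at most $1/2$ given $\mathcal F_i$.

Hence more than $J=k\lceil\log_2T\rceil$ phases occur with probability at most $1/T$. Phases after the $J$-th contribute at most $1$ to the expected regret. Step 2 gives

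$$\mathcal R(T)\le CJ|\mathcal Y|\ell^2(\mathcal R^\star(T)+1)+1.$$

Since $J\le C(1+\mathcal I/\log Q)\log T$, the theorem follows. □

### A.4 Proof of Theorem 3.4

**Step 1: the priors.** Let $m=\lceil8H\rceil\le T$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{-1,1\}^m$. Greedy packing therefore gives a code $\mathcal C$ of size $\lfloor e^H\rfloor$ whose distinct words agree in at most $3m/4$ positions.

Given a labelling $\lambda:\mathcal C\to[8T]$, associate with each $x\in\mathcal C$ the following environment.

- *Clue arm* $i\in[m]$ has mean $3/8+x_i/\sqrt\gamma\in[1/4,1/2]$.
- *Prize arm* $j\in[8T]$ has mean $3/4$ if $j=\lambda(x)$, and $1/2$ otherwise.

The true word $x^\star$ is uniform on $\mathcal C$. Every arm other than prize arm $\lambda(x^\star)$ has gap at least $1/4$.

Set $M=64QT$ and $n=\lceil4\log(8M^2)\rceil$, so that $n=O(\log Q)=O(T)$. Draw $\sigma_1,\dots,\sigma_n$ independently and uniformly from $[m]$, and draw a uniformly random function $F:\{-1,1\}^n\to[8T]$. The *structured labelling* is

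$$\lambda(x)=F(x_{\sigma_1},\dots,x_{\sigma_n}).$$

A policy that knows the prior can pull each clue arm $\sigma_k$ exactly $\lceil\gamma\log(nT)\rceil$ times, decode the signs, and commit to the indicated prize arm. By Hoeffding's inequality it errs with probability at most $1/T$. So for every $(\sigma,F)$,

$$\mathcal R^\star(T)+1\le n\lceil\gamma\log(nT)\rceil+2\le C\gamma\log Q\log T.$$

**Step 2: simulating calls by label lookups.** For any prompt, the posterior weight of $x$ has the form $w(x)v(\lambda(x))$. Here $w$ is the likelihood of the clue entries and $v$ is that of the prize entries. Both functions are positive, and neither depends on $\lambda$.

Draw independent standard exponential variables $E_x$. The maximiser of $w(x)v(\lambda(x))/E_x$ is an exact posterior sample. To find it, scan the words in decreasing order of $w(x)/E_x$ and look up their labels. Stop at the first label that maximises $v$, or when the code is exhausted. No later word can win. Answer the call with a Bernoulli draw from the winner's environment.

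This simulates the model exactly. Abort the simulation if it needs more than $M$ distinct words in total. Put $T_0=\lfloor H\gamma/160\rfloor$. Let $\mathcal E$ be the event that, during the first $T_0$ rounds, there is no abort and prize arm $\lambda(x^\star)$ is never played.

**Step 3: independent labels.** Suppose first that the labels are independent and uniform. Modify the real rewards so that every prize arm has mean $1/2$, leaving the simulated model unchanged. The two experiments agree until $\lambda(x^\star)$ is played, so $\mathbb P(\mathcal E)$ is unchanged. In the modified experiment, labels not yet looked up remain independent and uniform, given the past and $x^\star$.

There are three ways for $\mathcal E$ to fail.

*An abort occurs.* Each new lookup ends its scan with probability at least $1/(8T)$. The expected number of distinct lookups is therefore at most $8QT$, and an abort has probability at most $1/8$.

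*The word $x^\star$ is looked up.* Compare with the experiment in which every real clue reward also has mean $3/8$. There, $x^\star$ is independent of the at most $M$ words looked up. Each clue pull contributes at most $5/\gamma$ to the KL divergence between the experiments, so the total is at most $H/32$. Data processing gives

$$P(B)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(B))}$$

for any event $B$. Hence, for large enough $C$,

$$\mathbb P(x^\star\text{ is looked up})\le\frac{H/32+\log2}{\log(|\mathcal C|/M)}\le\frac18.$$

*The word is not looked up, but its prize arm is played.* Its label is then uniform and independent of the actions. This case has probability at most $T_0/(8T)\le1/8$.

Thus $\mathbb P(\mathcal E)\ge5/8$ under independent labels.

**Step 4: structured labels.** Counting one extra lookup for $x^\star$, the unmodified experiment reads at most $M+1$ distinct labels. Generate $F$ lazily. The structured and independent labellings can then be coupled to give identical answers until two distinct queried words agree on all of $\sigma_1,\dots,\sigma_n$.

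In the run with independent labels, the queried words are independent of $\sigma$. Such an agreement therefore has probability at most

$$\binom{M+1}2(3/4)^n\le\frac18.$$

So $\mathbb P(\mathcal E)\ge1/2$ under structured labels. Averaged over $(\sigma,F)$, the algorithm's Bayesian regret is at least $T_0/8\ge H\gamma/C$. Some fixed $(\sigma,F)$ attains this bound. □

## B Imagined Reward Planning for Contextual Bandits

We prove Theorem 3.5. Prompts now list context–arm–reward triples, and a call specifies both a context and an arm. Discard contexts of probability zero.

Treat each decision rule $f:\mathcal X\to[K]$ as an arm whose outcome is the pair of context and reward. This gives a bandit of the form in Section 2, with the same Bayes-optimal regret. For the rule in use, write $\mu(x)=\mu_{f(x)}(x;\theta^\star)$. Let $\|\cdot\|$ be the $L^2$ norm under the context law.

**Step 1: the algorithm.** Set

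$$b=\tfrac1{96}\log Q,\qquad \Lambda=Te^{24b},\qquad \kappa=\left\lceil\frac{2H+4\log T+2}{b}\right\rceil.$$

Use $N=\lceil T^3\Lambda^2\log(2|\mathcal X|K^{|\mathcal X|})\rceil$ worlds. Each has $T^4\lceil\log(2K|\mathcal X|)\rceil$ imagined rewards per context–arm pair and uses the known context law. By (1), these worlds meet the accuracy requirement of Lemma 3.1.

Whenever a predictive mean function is needed, estimate it with $T^2$ calls per context and clip to $[1/4,3/4]$. Its expected squared error is at most $1/(4T^2)$. At a planned pull, this gives an estimate $\hat q$ from prompt $(D,h)$.

The audit replays the planned rule for $\kappa$ rounds. Before each audit round $t$, it forms an estimate $\hat m_t$ of the predictive mean $m_t$ given the entire real history. It returns $s=\|\bar m-\hat q\|^2$, where $\bar m$ is the average of these $\kappa$ estimates.

Everything else is as in Algorithm 1. The number of calls is at most $(KT|\mathcal X|)^{10}\sqrt Q\le Q$.

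**Step 2: accuracy of the audits.** Let $\bar p_t$ be the predictive law of the outcome $o_t$ given the entire real history. Put $d_t=d(p_{\theta,f_t},\bar p_t)$. Under a fixed $\theta$,

$$\prod_{k\le t}e^{d_k^2}\sqrt{\bar p_k(o_k)/p_{\theta,f_k}(o_k)}$$

is a supermartingale. The product of the ratios under the square root is at least $\pi(\theta)$. Averaging over the prior gives

$$\mathbb E\exp\Big(\sum_td_t^2\Big)\le\sum_\theta\sqrt{\pi(\theta)}\le e^{H/2}.$$

Since $\|\mu-m_t\|^2\le2d_t^2$, we have $\sum_t\|\mu-m_t\|^2\le H+2\log T$ except with probability $1/T$. By Markov's inequality, the errors $\|\hat m_t-m_t\|^2$ sum to at most $1$, except with probability $1/T$.

Let $\mathcal G$ be the event that both bounds hold. On $\mathcal G$, convexity gives

$$\sum_{\text{completed audits}}\|\mu-\bar m\|^2\le\frac{2H+4\log T+2}{\kappa}\le b.$$

**Step 3: regret of one phase.** Extend the phase as in Step 2 of Appendix A.3. Let $V_t$ be the sum of $\|\mu-\hat q\|^2$ over its first $t$ planned pulls. On $\mathcal G$, the actual phase reaches step $t$ only if

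$$V_{t-1}\le2b+2S_{t-1}\le4b.$$

Given $\theta^\star$ and the past, each factor of $L_t$ has mean at most $1+6\|\mu-\hat q\|^2$. So $\mathbb E[L_te^{-6V_t}]\le1$, and

$$\mathbb P(L_{t-1}>\Lambda,\ V_{t-1}\le4b)\le1/T.$$

By Lemma 3.1 and (3), the expected regret that each phase incurs on $\mathcal G$ is at most $(\kappa+1)(\mathcal R^\star(T)+6)$.

**Step 4: counting phases.** Every completed audit satisfies

$$s\le2\|\mu-\bar m\|^2+2\|\mu-\hat q\|^2.$$

Sum from phase $i$ onwards and condition on $\mathcal F_i$. The first terms have expected sum at most $C(H+1)$, by convexity, Pinsker's inequality and the chain rule for mutual information. The second terms obey the same bound, by Pinsker's inequality and (4). In both sums the estimation errors contribute $O(1)$.

So (5) holds for completed audits, with $H$ in place of $\mathcal I$. As in Step 4 of Appendix A.3, there are at most $J=C(1+H/\log Q)\log T$ phases, except with probability $1/T$. Therefore

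$$\mathcal R(T)\le J(\kappa+1)(\mathcal R^\star(T)+6)+3.$$

Since $\kappa\le C(1+H/\log Q)$, this proves Theorem 3.5. □
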